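# One Row Order for All Attributes: Optimal Offline Layout for Attribute Recommendation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sampling-based attribute recommendation shuffles a table offline. When two ad-hoc predicates arrive, it estimates the $\ell1$ deviation of every attribute from a prefix of the shuffled table. We ask which row order is best if the system may inspect the table but not the predicates, and one order must serve all $C$ attributes. For cardinality $c$, selectivity $\beta$ and small error $\Delta$, the shortest sufficient prefix has length

$$\Theta\!\left(\frac{\min\{C,\ c/\log c\}\cdot\ell\log\ell}{\beta\Delta^2}\right),\qquad \ell=\log\left(4+\min\left\{\frac{c}{C\log 2C},\ \frac1\Delta\right\}\right).$$

Thus shuffling is optimal up to cardinality about $C\log C$. Beyond that point, the cost of the best order grows only polylogarithmically in $c$, and eventually stops growing. One explicit order attains the bound for all $\Delta$ and $\beta$ in this range at once.

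**KEYWORDS:** Exploratory analysis; Data layout; Sampling; Total variation distance

## 1. INTRODUCTION

An analyst who selects two subsets of a table often wants to know which attributes distinguish them. Wang and Chakrabarti [1], following SeeDB [2], rank each attribute by the distance between its distributions in the two subsets. Their system partitions the rows at random in advance, and reads partitions until confidence intervals separate the top $K$ attributes. All attributes share the same partitions.

This paper studies the offline step. *In what order should the rows be stored?*

**Example 1.** (*High-Cardinality Attributes*) A sales table has 100 attributes, including Product and Store. An analyst compares returned orders with the others. To measure the deviation of Product, the system must see several orders of the same product. With millions of products, a short random prefix contains few such repeats. Moving the orders of a few products to the front helps Product, but it may do nothing for Store. □

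**Deficiency in the state-of-the-art:** The $\ell1$ interval of [1] needs on the order of $c/(\beta\Delta^2)$ rows, and the near-optimality result there treats $c$ as a constant. Better estimators save a factor $\log c$ [4, 5]. Alternatively, each attribute can have its own multilevel sample. At constant selectivity, the standard bound for nonsmooth nested expectations [9, 12] then gives $O(C\Delta^{-2}\log^2(1/\Delta))$ rows. To our knowledge, it has not been studied how well these approaches can be combined, or how much carefully chosen rows can do for many attributes at once.

**Our solution:** Every row has a small chance of appearing early. Each attribute also boosts a few randomly chosen values by random powers of two. The common rows give an unbiased estimate of a smoothed utility, and the boosted rows correct the smoothing error.

**Example 2.** (*The Gain from Sharing*) Let $c=R\cdot C\log 2C$ with $4\le R\le C$, and let $\beta$ be constant. In units of $\Delta^{-2}$ rows, shuffling costs $CR$, and separate multilevel samples cost $C\log^2(1/\Delta)$. Our order costs $C\log R\log\log R$. For small $\Delta$, no order does better. □

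The contributions are as follows.

- We give an order and an estimator that attain the bound in the abstract. Even for one attribute, the factor $\log^2(1/\Delta)$ improves to $\log(1/\Delta)\log\log(1/\Delta)$ with a sample fixed in advance. (Section 3)
- We construct a smoothed utility that can be estimated without bias at every sampling depth. This lets the common and boosted rows be combined. (Section 4)
- We prove a matching lower bound for all orders, including those built with full knowledge of the table. (Section 5)

## 2. PROBLEM STATEMENT

### 2.1. Attribute Recommendation

A table has $N$ rows and candidate attributes $A_1,\dots,A_C$, each with at most $c$ values, where $c\ge2$. A predicate is an arbitrary set of rows. The predicates $P_1,P_2$ may overlap, and have sizes $N_1,N_2\ge\beta N$. If $N_{i,v}$ rows of $P_i$ have $A_a=v$, the utility of $A_a$ is

$$U_a=\frac12\sum_v\left|\frac{N_{1,v}}{N_1}-\frac{N_{2,v}}{N_2}\right|.$$

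Let $0<\Delta\le1$. A set $\mathcal I$ of $K$ attributes is a *$\Delta$-correct top-$K$ set* if $U_a\ge U_{a'}-\Delta$ for all $a\in\mathcal I$ and $a'\notin\mathcal I$.

### 2.2. System Architecture

**Preprocessing:** A randomized procedure inspects the table and outputs an order of its rows, together with any side information.

**Online recommendation:** The predicates are chosen independently of the system's random bits. The system receives $\beta$ and $\Delta$, and evaluates the predicates on the first $m$ rows (all rows if $m\ge N$). It may freely consult the table and the side information.

**Definition 1.** (*Optimal Prefix Length*) Let $m^*$ be the least $m$ for which some system guarantees $\Pr[|\widehat U_a-U_a|\le\Delta]\ge0.9$ for every table, every pair of predicates and every $a$. □

**Technical problem:** Determine $m^*$ as a function of $C,c,\beta,\Delta$.

Throughout, $\log$ has base 2 and $\lesssim$ hides an absolute constant. Put

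$$d=\min\{C,\lceil c/\ln c\rceil\},\qquad R=\frac{c}{C\log 2C},$$

$$\ell(z)=\log(4+\min\{R,z\}),\qquad \mathcal M(z)=\frac{d\,\ell(z)\log\ell(z)}{\beta\Delta^2}.$$

## 3. ALGORITHM AND ANALYSIS

### 3.1. Algorithm

Let $j_0$ be the least integer $j\ge1$ with $2^j\ge d(1+\frac12\ln d)$. For a value $v$ of an attribute, let $f_v$ be the fraction of rows that carry it, and put

$$\varphi_v=f_v+4/c,\qquad j_v^+=\lceil\log(1/\varphi_v)\rceil .$$

The order is built in stages $b=0,1,\dots$. At stage $b$, write $B=2^b$ and $j_v^-=\max\{j_0,\,j_v^+-b\}$. The *window* $W_v$ is empty if $j_v^+\le j_0$, and is $\{j_v^-,\dots,j_v^+\}$ otherwise. Call $v$ *light* if $j_v^->j_0$.

**Algorithm 1: BuildOrder**

1. Give each row two independent Poisson clocks of rate $1/N$, called *pilot* and *main*.
2. Give each value $v$ of each attribute an independent level $J_v$, with $\Pr[J_v=j]=2^{-j}$ for $j\ge1$. The value is *boosted* at stage $b$ if $J_v\in W_v$.
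3. Put a row in $S_b$ if any of the following holds:
   - its pilot clock rings by time $B$;
   - its main clock rings by time $dB$;
   - it carries a boosted value $v$ and its main clock rings by time $2^{J_v}B$.
4. Sort the rows by the first $b$ for which they belong to $S_b$.

Windows grow with $b$, so every $S_b$ is a prefix. The order depends on neither $\beta$ nor $\Delta$. The clocks and levels are kept as side information.

If $d<C$, then $2^{j_0}\ge c/4$ and all windows are empty. If $d=C$, then $2^{j_v^+-j_0}\le2R$. In both cases,

$$|W_v|\le k_b:=2+\min\{b,\log(4+R)\}.$$

Now fix a stage and an attribute, and set $\theta=16\ln k_b$. The estimator uses the following quantities.

• **Signed counts.** Let $\widehat N_i$ be $N/B$ times the number of pilot rings in $P_i$ by time $B$, raised to $\beta N$ if it is smaller. Give row $r$ the weight

$$w_r=\mathbf 1[r\in P_1]/\widehat N_1-\mathbf 1[r\in P_2]/\widehat N_2 .$$

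Keep each main ring of $r$ independently with probability $\beta N|w_r|\le1$, and give it the sign of $w_r$.

For a value $v$, let $p$ and $q$ be the total positive and negative weights of its rows, in absolute value. Write $y=p-q$ and $\lambda=p+q$. Let $I_t^+,I_t^-$ count its positive and negative kept rings by time $t/\beta$. Given the pilot, these are independent Poisson variables with means $tp$ and $tq$. We call $t$ the *depth*, and put $X_t=I_t^+-I_t^-$ and $M_t=I_t^++I_t^-$.

• **Thresholded estimate.** Define

$$g_t=\frac{|X_t|}{t}\,\mathbf 1[X_t^2>\theta M_t],\qquad Y_t=g_t-\frac{g'+g''}{2},$$

where $g'$ and $g''$ are $g_{t/2}$ computed from the two halves of the time interval.

• **Smoothed estimate.** The statistic $\widehat\Phi_{H,t}$ is given by Lemma 1.

The next two lemmas are proved in Section 4.

**Lemma 1.** (*Smoothing at Every Depth*) For each $H>0$ there is a real number $\Phi_H=\Phi_H(p,q)$ with $\big|\Phi_H-|y|\big|\lesssim\sqrt{\lambda/H}$. For every $t>0$, it has an unbiased estimator $\widehat\Phi_{H,t}(I_t^+,I_t^-)$ satisfying

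$$\left|\widehat\Phi_{H,t}-\frac{|X_t|}{t}\right|\lesssim e^{H/(2t)}\sqrt{\frac{M_t}{tH}}.$$

**Lemma 2.** (*Variance Across Depths*) For $\theta\ge1$:

1. $\big|g_t-|X_t|/t\big|\le\sqrt{\theta M_t}/t$;
2. $t\,E g_t^2\lesssim\lambda(1+t\lambda)$;
3. over any $k$ successively doubled depths, $\sum_t t\,EY_t^2\lesssim\lambda(\theta+ke^{-\theta/16})$.

Put $t_j=\beta2^jB$, $H=t_{j_0}$ and $t_*=\beta dB$.

**Algorithm 2: EstimateUtility**

1. For each value $v$, set $Z_v=0$ if $v$ is light, and $Z_v=\widehat\Phi_{H,t_*}$ otherwise.
2. If $v$ is boosted, add $2^{J_v}V_{v,J_v}$ to $Z_v$, where
$$V_{v,j}=\begin{cases}Y_{t_j}&j>j_v^-,\\ g_{t_j}&j=j_v^-,\ v\text{ light},\\ g_H-\widehat\Phi_{H,H}&j=j_v^-,\ v\text{ not light}.\end{cases}$$
3. Return $\widehat U_a=\frac12\sum_vZ_v$, clipped to $[0,1]$.

Every ring used here belongs to a row of $S_b$.

### 3.2. Theoretical Guarantee

#### 3.2.1. Correctness

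**Theorem 1.** (*Confidence Radius*) There is an absolute constant $\kappa$ such that, for each stage and each attribute, with probability at least $0.95$,

$$|\widehat U_a-U_a|\le\kappa\sqrt{\frac{\ln k_b}{\beta B}}.$$

*Proof.* We may assume $\beta B\ge1600$, since otherwise the radius exceeds 1 for large $\kappa$. By Chebyshev's inequality, with probability at least $0.98$ both $\widehat N_i$ have relative error at most $10/\sqrt{\beta B}$. Condition on such a pilot. Then

$$\Big|\tfrac12\sum_v|y_v|-U_a\Big|\le\tfrac12\sum_i\big|N_i/\widehat N_i-1\big|\lesssim(\beta B)^{-1/2}.$$

Moreover $\sum_v\lambda_v\le3$, $\lambda_v\le f_v/\beta$, and the $Z_v$ are independent.

*Bias.* If $W_v$ is empty, then $EZ_v=\Phi_H$ and $H\ge\beta B/\varphi_v$. Otherwise the expectations telescope to $EZ_v=Eg_t$ with $t=t_{j_v^+}\ge\beta B/\varphi_v$. Since $E(X_t/t-y)^2=\lambda/t$, Lemmas 1 and 2(1) give in both cases

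$$\big|EZ_v-|y_v|\big|\lesssim\sqrt{\theta\lambda_v\varphi_v/(\beta B)}.$$

As $\sum_v\varphi_v\le5$, Cauchy–Schwarz bounds the total bias by $O(\sqrt{\theta/(\beta B)})$.

*Variance.* We have $1\le H/t_*\le2+\ln d$. By Lemma 1, the term from step 1 has variance

$$\lesssim\lambda_v\left(\frac1{t_*}+\frac dH\right)\lesssim\frac{\lambda_v}{\beta B}.$$

The term from step 2 has second moment $(\beta B)^{-1}\sum_{j\in W_v}t_jEV_{v,j}^2$.

- The indices $j>j_v^-$ contribute $O(\theta\lambda_v)$ to this sum, by Lemma 2(3).
- If $v$ is not light, the first index contributes $O(\theta\lambda_v)$, by Lemmas 1 and 2(1).
- If $v$ is light, then $t_{j_v^-}\lambda_v\le2^{j_v^+}f_v\le2$. The first index contributes $O(\lambda_v)$, by Lemma 2(2).

Hence $\mathrm{Var}(\sum_vZ_v)\lesssim\theta/(\beta B)$, and Chebyshev's inequality finishes the proof. □

#### 3.2.2. Efficiency

**Theorem 2.** (*Upper Bound of Prefix Length*) For all parameters, $m^*\lesssim\mathcal M(1/(\beta\Delta))$. A prefix longer by a factor $O(\log(2C/\delta))$ suffices to find a $\Delta$-correct top-$K$ set with probability $1-\delta$.

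*Proof.* The boosts of one attribute add at most $\sum_v\sum_{j\in W_v}2^{-j}\cdot2^jBf_v\le k_bB$ rows in expectation. Boosts occur only when $d=C$. Thus

$$E|S_b|\le B+dB+dk_bB\le2dk_bB,$$

and $|S_b|\le40dk_bB$ with probability at least $0.95$.

Take the first stage at which the radius in Theorem 1 is at most $\Delta$, and write $\tilde\ell=\ell(1/(\beta\Delta))$. At this stage $b\lesssim\log(4+1/(\beta\Delta))$, so $k_b\lesssim\tilde\ell$ and $B\lesssim\log\tilde\ell/(\beta\Delta^2)$. This proves the first claim.

For the second, interleave $O(\log(2C/\delta))$ independent orders and drop repeated rows. Estimate each utility to within $\Delta/2$ by the median over these orders, and apply a union bound. □

**Theorem 3.** (*Lower Bound of Prefix Length*) There is an absolute constant $\Delta_0>0$ with the following property. If $\beta\le1/4$ and $\Delta\le\Delta_0/\log^2(2d)$, then $m^*\gtrsim\mathcal M(1/\Delta)$. For $C\ge2$ and $K=\lfloor C/2\rfloor$, the same lower bound holds for finding a $\Delta$-correct top-$K$ set with probability $0.9$.

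The proof is in Section 5. When $\beta\ge\Delta$ we have $\ell(1/(\beta\Delta))\le2\ell(1/\Delta)$, so the two bounds meet.

**Corollary 1.** (*Optimal Prefix Length*) If $\Delta\le\beta\le1/4$ and $\Delta\le\Delta_0/\log^2(2d)$, then

$$m^*=\Theta\!\left(\frac{d\,\ell\log\ell}{\beta\Delta^2}\right),\qquad\ell=\ell(1/\Delta).$$

The condition $\beta\ge\Delta$ can be relaxed to $\beta\ge\Delta^{O(1)}$.

These results also locate the limit of shuffling. With $d=\lceil c/\ln c\rceil$, Algorithm 1 boosts nothing and produces a uniform order, so $O(c/(\beta\Delta^2\log c))$ shuffled rows always suffice. Conversely, an estimator for a shuffled table can be applied separately to any number of columns. Theorem 3 with large $C$ therefore shows that shuffling needs this many rows when $\Delta$ is small. In that range, shuffling is optimal up to a constant factor exactly when $c=O(C\log2C)$.

## 4. CONFIDENCE INTERVAL

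### 4.1. Derivation

The expectation of $|X_t|/t$ is an analytic function of $1/t$. We extrapolate this function toward $1/t=0$.

*Proof of Lemma 1.* For $\mathrm{Re}\,\zeta\ge0$ and real $u$, define

$$e(\zeta,u)=\exp\left(-\frac p{\zeta+iu}-\frac q{\zeta-iu}\right),\qquad G(\zeta)=\lim_{A\to\infty}\frac1\pi\int_{-A}^A\big(1-e(\zeta,u)\big)\,du .$$

At $\zeta=0$ the limit is $\frac1\pi\int(1-\cos(y/u))\,du=|y|$.

Let $\delta(u)$ be the distance from $u$ to the four points $\pm\mathrm{Im}\,\zeta,\pm\mathrm{Im}\,\zeta'$. The exponents have nonpositive real part, so

$$|e(\zeta,u)-e(\zeta',u)|\le\min\{2,\ \lambda|\zeta-\zeta'|/\delta(u)^2\}.$$

Since $\int\min\{2,x/u^2\}\,du=4\sqrt{2x}$, the limit $G(\zeta)$ always exists, and

$$|G(\zeta)-G(\zeta')|\le8\sqrt{\lambda|\zeta-\zeta'|}.\tag{1}$$

By Fubini's and Morera's theorems, $G$ is analytic for $\mathrm{Re}\,\zeta>0$.

On the line $\mathrm{Re}\,\zeta=1/(2t)$, the numbers $z_\pm=1-\frac1{t(\zeta\pm iu)}$ have modulus 1. The Poisson generating function gives $E\big[z_+^{I_t^+}z_-^{I_t^-}\big]=e(\zeta,u)$. Define $\widehat G(\zeta)$ like $G(\zeta)$, with this product in place of $e(\zeta,u)$.

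Along the line, $|z_\pm(\zeta)-z_\pm(\zeta')|\le|\zeta-\zeta'|/(t\delta(u)^2)$. The argument for (1) therefore gives

$$|\widehat G(\zeta)-\widehat G(\zeta')|\le8\sqrt{M_t|\zeta-\zeta'|/t}.\tag{2}$$

At $\zeta=1/(2t)$, substitute $2tu=\cot(\psi/2)$. Then $z_\pm=e^{\pm i\psi}$, and Fejér's integral gives

$$\widehat G\Big(\frac1{2t}\Big)=\frac1{2\pi t}\int_0^{2\pi}\frac{1-\cos(X_t\psi)}{1-\cos\psi}\,d\psi=\frac{|X_t|}t .\tag{3}$$

We have $E\widehat G=G$ on the whole line. This follows from Tonelli's theorem at the real point, and from absolute integrability of the differences elsewhere.

Let $h(z)=e^{1+z}/(2\pi(1+z)^2)$. For every $x\ge0$, Laplace inversion gives $\int h(x+i\tau)\,d\tau=1$. Also $|h(x+i\tau)|\lesssim e^x/(1+\tau^2)$. Set

$$\Phi_H=\mathrm{Re}\int h(x+i\tau)\,G\Big(\frac{x+i\tau}H\Big)\,d\tau.\tag{4}$$

By (1), the integrand is $O(|\tau|^{-3/2})$ in vertical strips. Cauchy's theorem shows that (4) does not depend on $x\ge0$.

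Taking $x=0$ and applying (1) with $\zeta'=0$ proves the bound on $\Phi_H$. Taking $x=H/(2t)$ and replacing $G$ by $\widehat G$ defines an unbiased estimator $\widehat\Phi_{H,t}$. Its stated bound follows from (2) and (3). □

The purpose of the threshold in $g_t$ is to confine most of a value's variance to a few depths.

*Proof of Lemma 2.* Part 1 is immediate. Assume $\lambda>0$ and, by symmetry, $y\ge0$. Put $x=ty^2/\lambda$, so that $x\le t\lambda$. We drop the subscript $t$ from $X$ and $M$.

Write $X=My/\lambda+Z$. Given $M$, Hoeffding's inequality gives $\Pr[Z^2>uM]\le2e^{-u/2}$. If $g_t\ne0$, then $M\ge2$, and either $|X|\le2My/\lambda$ or $|X|\le2|Z|$. Consequently

$$(tg_t)^2\le8M(M-1)\frac{y^2}{\lambda^2}+4Z^2\,\mathbf 1[Z^2>\theta M/4].$$

Taking expectations yields

$$t\,Eg_t^2\lesssim\lambda(x+e^{-\theta/16}).\tag{5}$$

This proves part 2. The same bound holds for $t\,EY_t^2$.

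Suppose now that $x>16\theta$. Let $(X',M')$ and $(X'',M'')$ be the counts from the two halves. If $X',X''\ge ty/4$ and $M',M''\le t\lambda$, then all three thresholds are passed with the same sign, and $Y_t=0$. By Bernstein's inequality, this event fails with probability at most $4e^{-x/20}$.

Always $|tY_t|\le|X'|+|X''|$. Since $t\lambda\ge x\ge1$, the fourth moments of $X'$ and $X''$ are $O((xt\lambda)^2)$. Cauchy–Schwarz gives

$$t\,EY_t^2\lesssim\lambda xe^{-x/40}.\tag{6}$$

The value of $x$ doubles with $t$. Summing (5) over $x\le16\theta$ and (6) over $x>16\theta$ proves part 3. □

### 4.2. Practical Discussion

The quantity $t\widehat\Phi_{H,t}$ depends only on two counts and the ratio $H/t$, so it can be tabulated. Building the order requires only the frequencies in each column, with no joint statistics. We have not optimized the constants and report no experiments.

## 5. LOWER BOUND

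The proof has two parts. We find a table in which any set of rows can concentrate on values of only a few attributes at a time. We then find predicates about which a sample reveals almost nothing unless it does concentrate.

### 5.1. Parameters

Assume first that $c\ge c_0$, a large constant. Put $\alpha=4\beta$ and $D=\lceil\log2d\rceil$. Let $\rho=2^{L-1}$ be the largest power of two not exceeding $\max\{1,\min\{R^{1/8},\Delta^{-1/4}\}\}$. Then $L\gtrsim\ell(1/\Delta)$. Define

$$s_i=13000\cdot2^{i-1}\Delta\quad(1\le i\le L),\qquad s=s_L,\qquad n_1=\frac1{\alpha s^2},\qquad n_*=\frac{n_1}{8D},$$

$$N=2c\left\lceil\frac{\kappa_1}{\alpha\Delta^2}\right\rceil,\qquad m=\left\lfloor\frac{\eta\,dL\ln(2L)}{\alpha\Delta^2}\right\rfloor,\qquad\bar n=\frac mc,\qquad\Lambda=\ln\frac{eN}m .$$

We choose $c_0$ and $\kappa_1$ large, then $\eta$ small, and finally $\Delta_0$ small. The last choice ensures $m\ge1$ and $Ds\le1/4$. It suffices to show that $m$ rows are not enough.

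The definitions give $c\gtrsim dD\rho^8$ and $L\ln(2L)\le\rho^2$. Hence $n_*/\bar n\gtrsim\rho^4/\eta$, while $N/m\lesssim\kappa_1\rho^2n_1/\bar n$. It follows that

$$n_*\ge2D,\qquad n_*\ge(16e)^2\,\bar n,\qquad1\le\Lambda\le2\ln(n_1/\bar n).\tag{7}$$

Since $\rho^8\le c$, we also have $s^2/c\lesssim\Delta^2c^{-3/4}$. Finally, define the nondecreasing function

$$\omega(n)=n\min\{1,n/n_1\}\,\mathbf 1[n>n_*].$$

### 5.2. The Table

**Lemma 3.** (*Rows Serve Few Attributes*) There is a table with $N$ rows and $d$ attributes, each with values in $[c]$, such that:

1. its frequencies satisfy $\frac1d\sum_{a,v}f_{a,v}^2\le4/c$;
2. every set of $m$ rows satisfies $\sum_{a,v}\omega(n_{a,v})\le16m$, where $n_{a,v}$ counts its rows with $A_a=v$.

*Proof.* Choose all entries independently and uniformly. Since $E\sum_vf_{a,v}^2\le2/c$, property 1 holds with probability at least $1/2$.

Fix a set of $m$ rows. For $n>n_*$, (7) and the monotonicity of $(\ln x)/x$ on $[e,\infty)$ give

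$$\Lambda\omega(n)/4\le(n/2)\ln(n/\bar n).$$

Also $\Pr[n_{a,v}=n]\le(e\bar n/n)^n$. Therefore

$$Ee^{\Lambda\omega(n_{a,v})/4}\le1+\sum_{n>n_*}\Big(e\sqrt{\bar n/n}\Big)^n\le1+\frac{e^2\bar n}3\sum_{n\ge2D+1}16^{2-n}\le1+\frac{\bar n}d .$$

Multinomial counts are negatively associated [20]. Thus the expectation of a product of nonnegative nondecreasing functions of distinct counts is at most the product of the expectations. The attributes are independent, so

$$E\exp\Big(\frac\Lambda4\sum_{a,v}\omega(n_{a,v})\Big)\le(1+\bar n/d)^{dc}\le e^m .$$

The set violates property 2 with probability at most $e^{m-4\Lambda m}$. There are at most $e^{\Lambda m}$ sets, so property 2 fails with probability at most $e^{-2}<1/2$. □

### 5.3. The Predicates

**Lemma 4.** (*Localized Moment Matching*) There are a symmetric probability measure $F$ on $[-D,D]$ and a symmetric signed measure $\nu$ with $|\nu|\le F$ such that

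$$\int x^4\,dF\lesssim1,\qquad\int x^k\,d\nu=0\quad(0\le k\le D),\qquad\int|x|\,d\nu\ge\frac1{98\pi}.$$

*Proof.* On $[-\pi/2,\pi/2]$, take the probability density $f(\psi)=Z^{-1}(\sin D\psi/\sin\psi)^6$. The ratio of sines is at most $D$ in absolute value, and is at least $2D/\pi$ for $|\psi|\le\pi/(2D)$. Its square has integral $\pi D$. Hence $D^5\lesssim Z\le\pi D^5$.

Let $F$ and $\nu$ be the images of $f\,d\psi$ and $-\cos(8D\psi)f\,d\psi$ under $x=D\sin\psi$. Then $\int x^4\,dF\le\pi D^5/Z\lesssim1$.

As a cubed Fejér kernel, $f=\sum_{|j|\le3D-3}\hat f_je^{2ij\psi}$, with $\hat f_j\ge0$ and $\sum_j\hat f_j=f(0)\ge D/\pi$. Every frequency of $\cos(8D\psi)f$ is even and exceeds $2D$ in absolute value. So the even moments of $\nu$ up to order $D$ vanish. The odd moments vanish by symmetry.

Finally, $\int_{-\pi/2}^{\pi/2}|\sin\psi|\cos(2j\psi)\,d\psi=-2/(4j^2-1)$. Hence

$$\int|x|\,d\nu=D\sum_j\frac{2\hat f_j}{4(4D+j)^2-1}\ge\frac{f(0)}{98D}\ge\frac1{98\pi}.\qquad□$$

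Let $F_i,\nu_i$ be these measures scaled by $s_i$, and put $\epsilon_i=s_1/(2Ls_i)$. Define

$$\pi_0=\frac12\delta_0+\frac1{2L}\sum_iF_i,\qquad\sigma=\sum_i\epsilon_i\nu_i,\qquad\pi_1=\pi_0+\sigma,$$

where $\delta_0$ is the point mass at 0. Both $\pi_h$ are symmetric probability measures on $[-1/4,1/4]$ with second moment $O(s^2)$. Their mean absolute values $u_h=\int|\mu|\,d\pi_h$ satisfy

$$u_1-u_0\ge\frac{s_1}{196\pi}\ge20\Delta.\tag{8}$$

A row with *bias* $\mu$ independently receives a label $\xi$. The label is $\pm1$ with probability $\alpha(1\pm\mu)/2$, and 0 otherwise. The predicate $P_1$ selects the label $+1$, and $P_2$ selects $-1$.

Consider $n$ rows that share one bias drawn from $\pi_h$. Let $\chi^2(n)$ be the chi-square divergence of the law of their labels under $h=1$ from the law under $h=0$.

**Lemma 5.** (*Information in One Value*)

$$\chi^2(n)\lesssim\frac{\alpha\Delta^2}{L\ln(2L)}\big(\omega(n)+2^{-D}n\big).$$

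*Proof.* Let $E_0$ and $\|\cdot\|$ denote expectation and $L^2$ norm under bias zero. The likelihood ratio $Q_\mu=\prod_r(1+\mu\xi_r)$ satisfies $E_0Q_\mu Q_{\mu'}=(1+\alpha\mu\mu')^n$. We have

$$\chi^2(n)=E_0\frac{(\int Q_\mu\,d\sigma)^2}{\int Q_\mu\,d\pi_0},$$

and the denominator is at least $1/2$.

*Case $n\le n_*$.* The moments of $\sigma$ vanish through order $D$. For $k>D$, they satisfy $|\int\mu^k\,d\sigma|\le(s_1/L)D^ks^{k-1}$. Put $z=\alpha nD^2s^2\le D/8$. Then

$$\chi^2(n)\le2\sum_{k>D}\binom nk\alpha^k\Big(\int\mu^k\,d\sigma\Big)^2\le\frac{2s_1^2}{L^2s^2}\sum_{k>D}\frac{z^k}{k!}\lesssim\frac{\alpha\Delta^2n}{L^2}\,D^2\Big(\frac e8\Big)^D .$$

This suffices because $D^2(e/8)^D\lesssim2^{-D}$.

*Case $n>n_*$.* Split $\sigma$ at $|\mu|=\tau$, where $\tau^2=\ln(2L)/(2\alpha n)$. At the cost of a factor 2, we bound the two parts separately. Put

$$\Gamma=\sum_i\min\{1/s_i,\ s_i/\tau^2\}\lesssim\tau^{-1}\min\{1,s/\tau\}.$$

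For the outer part, apply Cauchy–Schwarz against the term $\frac1{2L}\sum_i\int Q_\mu\,dF_i$ of the denominator. Using the fourth moment of $F$, the contribution is at most

$$\sum_i2L\epsilon_i^2F_i(|\mu|>\tau)\lesssim\frac{\Delta^2}L\sum_i\min\{s_i^{-2},\ s_i^2/\tau^4\}\le\frac{\Delta^2\Gamma^2}L .$$

For the inner part, symmetry lets us replace $Q_\mu$ by $\bar Q_\mu=(Q_\mu+Q_{-\mu})/2$. Since $\|\bar Q_\mu-1\|^2\le\cosh(\alpha n\mu^2)-1$, for $|\mu|\le\tau$ we have

$$\|\bar Q_\mu-1\|\le\alpha n\mu^2(2L)^{1/4}\lesssim\sqrt L\,\mu^2/\tau^2 .$$

Also $\sigma(|\mu|\le\tau)=-\sigma(|\mu|>\tau)$. Therefore

$$\Big\|\int_{|\mu|\le\tau}\bar Q_\mu\,d\sigma\Big\|\lesssim\sqrt L\sum_i\epsilon_i\int\min\{1,\mu^2/\tau^2\}\,dF_i\lesssim\frac{\Delta\Gamma}{\sqrt L}.$$

Both parts contribute $O(\Delta^2\Gamma^2/L)$. Since $\Gamma^2\lesssim\alpha\,\omega(n)/\ln(2L)$, the lemma follows. □

### 5.4. Proof of Theorem 3

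*Instances.* Use the table of Lemma 3, padded with constant attributes. Choose $a\in[d]$ and $h\in\{0,1\}$ uniformly. Draw a bias $\mu_v\sim\pi_h$ independently for each value of $A_a$, and label the rows accordingly.

Put $\bar U=\sum_vf_{a,v}|\mu_v|$ and $\bar\mu=\sum_vf_{a,v}\mu_v$. By Lemma 3(1),

$$E|\bar U-u_h|+E|\bar\mu|\lesssim s/\sqrt c\lesssim\Delta c^{-3/8}.$$

Let $U'=\sum_v|N_{1,v}-N_{2,v}|/(\alpha N)$ and $\gamma_i=|2N_i/(\alpha N)-1|$. Then $|U_a-U'|\le(\gamma_1+\gamma_2)/2$. Given the biases, each label has variance at most $\alpha$, so

$$E|U'-\bar U|\le\sqrt{c/(\alpha N)},\qquad E\gamma_i\le E|\bar\mu|+\sqrt{2/(\alpha N)}.$$

For large $c_0$ and $\kappa_1$, all these errors are at most a small multiple of $\Delta$ in expectation. Thus, with probability at least $0.99$, both selectivities are at least $\beta$ and $|U_a-u_h|\le\Delta$. By (8), a system satisfying Definition 1 lets an observer who knows $a$ recover $h$ with probability at least $0.89$.

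*Indistinguishability.* Fix the system's random bits. Its prefix is now a fixed set of $m$ rows, the same for every $a$. Given $a$ and $h$, the labels of different values of $A_a$ are independent. The Kullback–Leibler divergence between the two hypotheses is therefore at most $\sum_v\chi^2(n_{a,v})$. By Lemmas 3 and 5, its average over $a$ is

$$\lesssim\frac{\alpha\Delta^2}{L\ln(2L)}\cdot\frac{16m+2^{-D}dm}{d}\lesssim\eta .$$

By Pinsker's inequality, $h$ can be recovered with probability at most $1/2+O(\sqrt\eta)$. This is a contradiction for small $\eta$.

*Small cardinality.* If $c<c_0$, the claim is $m^*\gtrsim1/(\beta\Delta^2)$. Use one balanced binary attribute, with biases $(0,0)$ under $h=0$ and $(20\Delta,-20\Delta)$ under $h=1$. Then $u_0=0$ and $u_1=20\Delta$. Each row contributes divergence at most $400\alpha\Delta^2$, and the same argument applies.

*Top-$K$.* As in [1, Theorem 3], we add reference attributes of intermediate utility. Run the construction with $K$ attributes in place of $C$, which changes $\mathcal M$ by a constant factor.

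Append $N$ rows on which these $K$ attributes all take the value 1. Give half of the new rows bias $u_*=(u_0+u_1)/2$, and the other half bias $-u_*$. Their labels carry no information about $h$. Add $C-K\ge K$ copies of the binary attribute that marks the new rows with bias $u_*$.

The estimates above apply to this table. With probability at least $0.98$, the selectivities are at least $\beta$, $U_a$ is within $\Delta$ of $u_h/2$, and the reference utility is within $\Delta$ of $u_*/2$. On this event:

- If $h=0$, at least $K$ attributes exceed $U_a$ by more than $\Delta$. A $\Delta$-correct answer must omit $a$.
- If $h=1$, an answer that omits $a$ contains a reference attribute, which $A_a$ exceeds by more than $\Delta$. A $\Delta$-correct answer must contain $a$.

The answer therefore reveals $h$, and the same contradiction follows. □

## 6. RELATED WORK

**Attribute recommendation.** SeeDB [2], TopKAttr [1] and HistSim [3] adapt how many randomly ordered rows they read. Our question concerns the order itself. Once its confidence is amplified by medians, Theorem 1 supplies intervals of the kind that TopKAttr takes as input.

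**Precomputed samples.** Congressional sampling [16] and CVOPT [17] allocate one sample among several group-by queries, with the aim of estimating each group well. Sampling values and then rows within them is used for joins [18]. Merging samples through shared randomness is standard in multi-objective sampling [19]. Algorithm 1 uses these last two ideas.

**Distance estimation.** The rate $c/(\Delta^2\log c)$ for independent samples is due to Valiant and Valiant [4] and Jiao, Han and Weissman [5]. What we need beyond that rate is a single smoothed target that can be estimated at several depths. The passage to a half-plane in Lemma 1 is related to the complex-analytic method of Jana, Polyanskiy and Wu [8]. Moment-matching lower bounds for the absolute value go back to [6, 7].

**Multilevel Monte Carlo.** The half-sample difference is the antithetic construction of [10]; see also [9]. Choosing one random level follows Rhee and Glynn [11]. The squared logarithm remains in the recent bounds of Şen, Hu and Kuhn [12] for general nonsmooth integrands. Our threshold reduces it for the absolute value.

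**Populations of coins.** Lee and Valiant [13] show that nonadaptive estimation of a rare fraction of coins costs an extra logarithm of its rarity. The factor $\log\ell$ in Theorem 3 is a multiscale version of that effect. Other functionals of a single population, including adaptive sampling, are studied in [14, 15]. In our problem the sample is fixed in advance and is grouped in $C$ different ways.

## 7. CONCLUSION

We determined, up to a constant factor, the best shared row order for estimating $\ell1$ utilities under ad-hoc predicates. Shuffling is optimal while the cardinality is $O(C\log 2C)$. Above that threshold, boosting a few values of each attribute is optimal, and the prefix length has a bound independent of both the cardinality and the table size.

The match holds for small $\Delta$ and selectivity at least $\Delta^{O(1)}$. For top-$K$ selection, the two bounds differ by the union-bound factor $\log C$. The lower bound uses arbitrary predicates, so a restricted predicate language may allow shorter prefixes.
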